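# LEARNING WITH UNRELIABLE MEMORY

Claude

*Autonomous unpublished manuscript*

**0. Abstract and summary.** Independent observations are drawn from one of two distinct known distributions, whose likelihood ratio is bounded away from $0$ and $\infty$. A time-invariant, possibly randomized rule reads its memory, sees one observation, and rewrites the memory. The rule operates without error, but whatever it writes is corrupted by noise before it is read. Let $P^*$ be the infimum of the long-run probability of error.

For $b$ noiseless binary cells, Hellman and Cover showed that $P^*$ is doubly exponentially small in $b$. Here the rate of decay is found when the cells pass independently, at every step, through an arbitrary finite channel $V$ whose rows are not all equal. Let $C$ be the largest Chernoff information, and $D$ the largest Kullback–Leibler divergence, between two rows of $V$.

1. If $C<\infty$, then $P^*=e^{-bC+o(b)}$. A machine which was told the true hypothesis at every step, and had only to store it, would have the same exponent.
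2. If one noiseless bit is added and $D<\infty$, then $P^*=e^{-bD+o(b)}$.
3. In the remaining cases ($C=\infty$, or $D=\infty$ with the added bit), $\log\log(1/P^*)=b\Sigma+o(b)$. Here $\Sigma$ is the growth rate of the largest triangular submatrix of $V^{\otimes b}$.

None of these rates depends on the distributions being tested. For pairwise reversible channels, the first result extends to any fixed number of hypotheses.

A memory consisting of a point in a $k$-dimensional ball of radius $R$, read with unit Gaussian noise, is also treated. For fixed $k$, the order of $\log(1/P^*)$ is $R$ if $k=1$, is $R^2/\log^2R$ if $k=2$, and is $R^2$ if $k\ge3$.

**1. Introduction.** Under the hypothesis $H_t$, $t=0,1$, which has prior probability $\pi_t>0$, the observations $X_1,X_2,\dots$ are independent with common law $\mathscr P_t$. It is assumed that $\mathscr P_0\ne\mathscr P_1$. Let $\varepsilon$ be the total variation distance between the two laws. Let $\gamma$ be the essential supremum of their likelihood ratio divided by its essential infimum.

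A *memory* $W$ consists of a set $\mathscr A$ of words, a set $\mathscr Y$ of readings, and, for each word $a$, a probability law $W_a$ on $\mathscr Y$ with density $w_a$. An algorithm is a triple $(Z_0,f,d)$ which operates by

$$Z_n=f(T_{n-1},X_n),\qquad T_n\sim W_{Z_n},\qquad d_n=d(T_n).\tag{1}$$

Thus $Z_n$ is written, $T_n$ is read, and $d_n$ is the decision. The function $f$ may be randomized but does not depend on $n$. The noise is fresh at every step. Put

$$P(e)=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\Pr\{d_i\text{ is wrong}\},\qquad P^*(W)=\inf P(e).\tag{2}$$

The limit exists for all the memories treated below. The set of readings on which $H_t$ is decided is denoted by $S_t$.

When $W$ is the identity on $m$ letters, this is the problem solved by Hellman and Cover [7]. For equal priors their answer is $P^*=(1+\gamma^{(m-1)/2})^{-1}$. Their automata approach this value by remaining in an end state for longer and longer times, and so they depend on storage which never fails. The purpose here is to find what a memory is worth for learning when storage does fail.

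Noise also gives content to a model which [7] sets aside, that of remembering a real number. An exact real number is no constraint at all, but a bounded and noisy one is. It will be shown that, although one number is a sufficient statistic, three noisy numbers are needed to reach the best order of $\log(1/P^*)$.

The memory $V^{\otimes b}$ has $b$ independent cells. A cell containing the letter $u$ is read as $z$ with probability $V_u(z)$. Both alphabets are finite, and the rows $V_u$ are not all equal. Define

$$c_{uv}(s)=-\log\sum_zV_u(z)^{1-s}V_v(z)^s,\qquad C=\max_{u,v}\sup_{0<s<1}c_{uv}(s),\qquad D=\max_{u,v}\mathrm{KL}(V_v\|V_u).\tag{3}$$

Then $C=\infty$ exactly when two rows have disjoint supports, and $D=\infty$ exactly when two rows have different supports. For any memory $W$, let $W^+$ denote $W$ together with one noiseless bit.

Logarithms are natural, and $\pi_*=\min(\pi_0,\pi_1)$. The letter $K$ denotes positive constants, not always the same. They may depend on the testing problem, on $V$ and on the dimension, but not on $b$, $R$ or the algorithm.

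Section 2 derives constraints which every algorithm obeys, and Section 3 constructs algorithms. They are combined for memories of cells in Sections 4 and 5, and for real-valued memories in Section 6. Section 7 treats several hypotheses, and Section 8 gives examples.

The noiseless theory is surveyed in [1]. Wilson [14] studies a geometric horizon, which is equivalent to a memory that is occasionally reset. Noisy messages in a chain of decision makers are considered in [15], and recursive estimation on faulty hardware in [6]. Taylor [13] treats the storage of known information in unreliable components.

The closest work in method is that of Ling and Scarlett [8], [9]. They showed that a message can be relayed across two identical channels with the one-channel exponent of Shannon, Gallager and Berlekamp [12]. This holds for two messages in general, and for any fixed number of messages if the channel is pairwise reversible. Their relay expresses its confidence by a sorted word, and the words of Lemma 6 and Theorem 5 follow that idea. In the present problem the content crosses the channel infinitely often, and the loss at each crossing must be repaired by a single observation. This calls for the sharper reading rule of Lemma 4. The lower bounds in Theorems 2, 3 and 4 rest on an extension of the flow argument of [7].

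**2. Lower bounds for $P(e)$.** In Lemmas 1 and 2 it is assumed that $\gamma<\infty$ and that the algorithm is in a steady state under each hypothesis. Let $\mu^t$ be the law of the written word under $H_t$, and let

$$\nu^t(y)=\int w_a(y)\,\mu^t(da)$$

be the density of the reading. The same symbol $\nu^t$ is used for the law of the reading.

For a finite memory it is enough to consider *irreducible* algorithms, those whose attainable readings form an irreducible chain. Indeed, let any $f$ be altered so as to write $Z_0$ with probability $\delta$ at each step. The new algorithm is irreducible, and has the same attainable readings under both hypotheses. Its stationary law is an Abel mean of the original laws of $T_n$. Its probability of error therefore tends to the original one as $\delta\to0$.

For the Gaussian memory, the densities $w_a$ have a common positive minorant. By Doeblin's theorem, every algorithm then converges to a steady state.

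In both cases $\mu^0$ and $\mu^1$ are equivalent, as are $\nu^0$ and $\nu^1$. Unattainable words and readings are ignored in what follows.

DEFINITION. Let $\lambda(a)=\log(d\mu^0/d\mu^1)(a)$ and $\lambda(y)=\log(\nu^0(y)/\nu^1(y))$. With $g=\log\gamma$ and $r=\log4\gamma^3$, put

$$\mathscr Y_\tau=\{y:|\lambda(y)-\tau|\le g\},\qquad \mathscr A_\tau=\{a:|\lambda(a)-\tau|\le r\},\qquad\theta(\tau)=\nu^0(\mathscr Y_\tau).$$

Lemma 2 of [7] states that, in a finite irreducible automaton, consecutive values of the stationary likelihood ratio of the states differ by a factor of at most $\gamma$. The readings form such an automaton, the noise being part of its randomization. Hence, for an irreducible algorithm on a finite memory,

$$\theta(\tau)>0\qquad\text{whenever}\quad\min_y\lambda(y)\le\tau\le\max_y\lambda(y).\tag{4}$$

This range contains $\tau=0$.

Noise alone can produce readings at a level $\tau$, by confusing words far above $\tau$ with words far below it. The first lemma shows that, in a steady state, a fixed fraction of these readings must come from words which are themselves at that level.

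LEMMA 1. *Let $F(\tau)=\int\min(d\mu^0,e^\tau d\mu^1)$ and $G(\tau)=\int\min(\nu^0,e^\tau\nu^1)$. For every $\tau$,*

$$0\le G(\tau)-F(\tau)\le\theta(\tau),\tag{5}$$

$$\int_{\mathscr A_\tau}W_a(\mathscr Y_\tau)\,\mu^0(da)\ge\frac{\theta(\tau)}{2\gamma^2}.\tag{6}$$

PROOF. Consider the functions

$$\phi(y)=\int w_a(y)\min(d\mu^0,e^\tau d\mu^1),\qquad\chi(y)=\int\min\bigl(\nu^0(y)\,d\mathscr P_0,\ e^\tau\nu^1(y)\,d\mathscr P_1\bigr).$$

Clearly $\phi\le\min(\nu^0,e^\tau\nu^1)$ and $\int\phi=F(\tau)$, so $F\le G$.

By stationarity, $f$ carries $\nu^t\otimes\mathscr P_t$ to $\mu^t$. It therefore carries a common minorant of $\nu^0\otimes\mathscr P_0$ and $e^\tau\nu^1\otimes\mathscr P_1$ to a common minorant of $\mu^0$ and $e^\tau\mu^1$. Thus $\int\chi\le F(\tau)$.

Since $\gamma^{-1}\le d\mathscr P_0/d\mathscr P_1\le\gamma$, one has $\chi=\min(\nu^0,e^\tau\nu^1)$ outside $\mathscr Y_\tau$, and $\chi\ge\gamma^{-2}\nu^0$ on $\mathscr Y_\tau$. The first fact gives $G-F\le G-\int\chi\le\theta$, which proves (5). It also gives $\chi\ge\phi$ outside $\mathscr Y_\tau$. As $\int\chi\le\int\phi$, it follows that

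$$\int_{\mathscr Y_\tau}\phi\ \ge\int_{\mathscr Y_\tau}\chi\ \ge\ \gamma^{-2}\theta(\tau).$$

Outside $\mathscr A_\tau$ one has $\min(d\mu^0,e^\tau d\mu^1)\le e^{-r}(d\mu^0+e^\tau d\mu^1)$. These words therefore contribute at most $e^{-r}(1+\gamma)\theta(\tau)\le\theta(\tau)/(2\gamma^2)$ to the left side. The contribution of $\mathscr A_\tau$ is at most the integral in (6). ∎

LEMMA 2. *For every $\tau$,*

$$\theta(\tau)\le K\,\sup_aW_a(\mathscr Y_\tau)\,\sup_{|\sigma-\tau|\le2r}\theta(\sigma).\tag{7}$$

PROOF. Denote the last supremum by $\Theta$. By (6), it suffices to show that $\mu^0(\mathscr A_\tau)\le K\Theta$. Choose $p\in(0,1)$ with $pe^{-2r}+(1-p)e^{2r}=1$, and let

$$\psi(x)=\min(1,e^x)-p\min(1,e^{x-2r})-(1-p)\min(1,e^{x+2r}).$$

This continuous function is at most $1$. By concavity of $\min(1,\cdot)$, it is positive for $|x|<2r$ and zero elsewhere. Hence, using (5),

$$\begin{aligned}K^{-1}\mu^0(\mathscr A_\tau)&\le\int\psi(\tau-\lambda(a))\,\mu^0(da)\\&=F(\tau)-pF(\tau-2r)-(1-p)F(\tau+2r)\\&\le G(\tau)-pG(\tau-2r)-(1-p)G(\tau+2r)+\Theta\\&=\int\psi(\tau-\lambda(y))\,\nu^0(dy)+\Theta .\end{aligned}$$

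The last integral is at most $\nu^0\{|\lambda-\tau|\le2r\}\le\lceil2r/g\rceil\Theta$. ∎

A standard change of measure will also be needed.

LEMMA 3. *Let $a$ be a word of $W=V^{\otimes b}$. Let $Q=Q_1\otimes\dots\otimes Q_b$, with factors from a fixed finite family, and suppose that $\Delta=\sum_i\mathrm{KL}(Q_i\|V_{a_i})$ is finite. If $Q(B)\ge p>0$, then*

$$W_a(B)\ge\tfrac12p\exp\bigl\{-\Delta-K(b\log(2/p))^{1/2}\bigr\},\tag{8}$$

*where $K$ depends only on $V$ and the family.*

PROOF. Under $Q$, the variable $\log(Q/w_a)$ is a sum of $b$ independent, uniformly bounded terms, and has mean $\Delta$. By Hoeffding's inequality it exceeds $\Delta+K(b\log(2/p))^{1/2}$ with probability at most $p/2$. Sum $w_a$ over the part of $B$ on which it does not. ∎

**3. A class of automata which tolerate noise.** No restriction on $\gamma$ is needed in this section. Choose a set $B$ with $\mathscr P_1(B)-\mathscr P_0(B)=\varepsilon$. Given $X_n$, draw a sign $\zeta_n=\pm1$ with conditional mean $1_B(X_n)-\frac12(\mathscr P_0(B)+\mathscr P_1(B))$. Then $E_0\zeta_n=-\varepsilon/2$ and $E_1\zeta_n=\varepsilon/2$. Consequently, for $0<\alpha\le\varepsilon/4$,

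$$E_0e^{\alpha\zeta_n}=E_1e^{-\alpha\zeta_n}=\cosh\alpha-\tfrac12\varepsilon\sinh\alpha\le1-\varepsilon\alpha/4.\tag{9}$$

DEFINITION. Let $0<\alpha,\beta\le\varepsilon/4$, and put

$$s=\frac{\alpha}{\alpha+\beta},\qquad\kappa=\frac{\alpha\beta}{\alpha+\beta},\qquad\eta=\frac{\varepsilon\kappa}{16}.$$

Let $a_0,\dots,a_L$ be words with densities $w_0,\dots,w_L$. For $i<j$, let $\rho_{ij}=\rho_{ji}=\int w_i^{1-s}w_j^s$. The words form a *ladder* if

$$\sum_{j\ne i}e^{\kappa|i-j|}\rho_{ij}\le\eta\qquad\text{for every } i.\tag{10}$$

A union bound for the maximum likelihood estimate of the rung gives tails with exponent $\kappa$. The next lemma obtains the larger exponents $\alpha$ and $\beta$. When $s=\frac12$, both equal $2\kappa$.

LEMMA 4. *Every ladder has a reading rule $\hat\imath:\mathscr Y\to\{0,\dots,L\}$ such that, for all $i$,*

$$\int w_i\,e^{\alpha(\hat\imath-i)}\le1+2\eta,\qquad\int w_i\,e^{\beta(i-\hat\imath)}\le1+2\eta.\tag{11}$$

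PROOF. Fix $y$. For each $i$ with $w_i(y)>0$, define the nonnegative numbers

$$e_i^+=\max_{j\ge i}\Bigl[\kappa(j-i)+s\log\frac{w_j(y)}{w_i(y)}\Bigr],\qquad e_i^-=\max_{j\le i}\Bigl[\kappa(i-j)+(1-s)\log\frac{w_j(y)}{w_i(y)}\Bigr].$$

Let $i<j$ be two such indices. Since $s/\alpha=(1-s)/\beta$ and $\kappa/\alpha+\kappa/\beta=1$,

$$e_i^+/\alpha+e_j^-/\beta\ge j-i .$$

The integer intervals $[\,i-\lceil e_i^-/\beta\rceil,\ i+\lceil e_i^+/\alpha\rceil\,]\cap[0,L]$ therefore meet in pairs, and so have a common point. Take such a point for $\hat\imath(y)$.

If $e_i^+=0$, then $\hat\imath\le i$. Otherwise

$$e^{\alpha(\hat\imath-i)}\le e^{\alpha}e^{e_i^+}\le2\sum_{j>i}e^{\kappa(j-i)}(w_j/w_i)^s .$$

Integration against $w_i$ and (10) give the first inequality in (11). The second follows in the same way from $e_i^-$. ∎

The *ladder automaton* computes $I_n=\hat\imath(T_n)$ and then writes the word with index $I_n+\zeta_{n+1}$, truncated to $[0,L]$. It decides $H_1$ if and only if $\alpha I_n\ge\kappa L$. Apart from the reading rule, this is the up-and-down counter of [7], without its delays at the ends.

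LEMMA 5. *For the ladder automaton, conditionally on any initial reading,*

$$E_0e^{\alpha I_n}\le\eta^{-1}+(1-2\eta)^ne^{\alpha I_0},\qquad E_1e^{\beta(L-I_n)}\le\eta^{-1}+(1-2\eta)^ne^{\beta(L-I_0)}.\tag{12}$$

*In particular, $P(e)\le\eta^{-1}e^{-\kappa L}$.*

PROOF. Truncation increases $e^{\alpha(I_n+\zeta_{n+1})}$ by at most $1$. By (9), (11) and the inequality $\varepsilon\alpha/4\ge4\eta$,

$$E_0[e^{\alpha I_{n+1}}\mid T_n]\le(1+2\eta)\bigl[(1-4\eta)e^{\alpha I_n}+1\bigr]\le(1-2\eta)e^{\alpha I_n}+2 .$$

Iteration gives the first half of (12), and the second half is symmetric. An error under $H_0$ means that $\alpha I_n\ge\kappa L$. An error under $H_1$ means that $\beta(L-I_n)>\kappa L$. Markov's inequality completes the proof. ∎

LEMMA 6. *Fix $u,v$ and $s\in(0,1)$ with $0<c=c_{uv}(s)<\infty$. There are $\alpha,\beta$, independent of $b$ and with $\alpha/(\alpha+\beta)=s$, such that for every $b\ge2$ the memory $V^{\otimes b}$ contains a ladder with*

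$$\kappa L\ge cb-K\log(b/\varepsilon),\qquad\eta\ge\varepsilon^2/K .\tag{13}$$

*Here $K$ depends only on $V$ and $s$.*

PROOF. Let $q=\lceil4c/(\varepsilon\min(s,1-s))\rceil$, and put $\kappa=c/q$, $\alpha=\kappa/(1-s)$, $\beta=\kappa/s$. Then $\alpha,\beta\le\varepsilon/4$, and the bound on $\eta$ holds.

Reserve $n$ cells for a label, and let $L=q(b-n)$. In the other $b-n$ cells, the word $a_i$ has $\lfloor i/q\rfloor$ letters $v$ followed by letters $u$. For $i<j$, these cells contribute to $\rho_{ij}$ the factor

$$\exp\{-c(\lfloor j/q\rfloor-\lfloor i/q\rfloor)\}\le e^{c}e^{-\kappa(j-i)} .$$

A Hamming ball of radius $n/4$ contains a fraction at most $e^{-n/8}$ of $\{u,v\}^n$. Greedy selection therefore yields at least $e^{n/8}$ labels, any two of which differ in at least $n/4$ places. Distinct labels contribute to $\rho_{ij}$ a factor at most $e^{-c'n/4}$, where $c'=\min(c_{uv}(s),c_{vu}(s))>0$.

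Thus (10) can be met as soon as $e^{n/8}\ge qb+1$ and $qb\,e^{c-c'n/4}\le\eta$. Some $n\le K\log(b/\varepsilon)$ satisfies both conditions, and then $\kappa L=c(b-n)$. If this $n$ exceeds $b$, the ladder with $L=0$ satisfies (13). ∎

**4. Memories of independent cells.**

THEOREM 1. *If $C<\infty$, then for any $\mathscr P_0\neq\mathscr P_1$,*

$$\lim_{b\to\infty}-b^{-1}\log P^*(V^{\otimes b})=C .\tag{14}$$

*If all entries of $V$ are positive, then for $b\ge2$,*

$$\pi_*e^{-bC-K\sqrt b}\le P^*(V^{\otimes b})\le(b/\varepsilon)^Ke^{-bC},\tag{15}$$

*with $K$ depending only on $V$.*

REMARK. The lower bound applies even if $f$ is told the true hypothesis. In the upper bound of (15), the data enter only through $O(\log(b/\varepsilon))$ cells. By (12), an error of this size is reached after $O(b)$ observations from any initial content, with a constant which depends on the problem.

PROOF OF THEOREM 1. By Lemmas 5 and 6, $P^*\le(b/\varepsilon)^Ke^{-bc_{uv}(s)}$ for every $u,v,s$, with $K$ depending on $V$ and $s$. If $V$ is positive, the supremum in (3) is attained at an interior $s$. This proves both upper bounds.

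For the lower bound, recall that

$$c_{uv}(s)=\min_Q\bigl[(1-s)\mathrm{KL}(Q\|V_u)+s\,\mathrm{KL}(Q\|V_v)\bigr],$$

the minimum being over laws on the common support of the two rows. By the minimax theorem there is a law $Q_{uv}$ whose divergences from $V_u$ and from $V_v$ are both at most $C$.

Given words $a$ and $a'$, let $Q=\bigotimes_iQ_{a_ia_i'}$. One of $S_0,S_1$ has $Q$-probability at least $\frac12$. Lemma 3 then gives

$$W_a(S_1)+W_{a'}(S_0)\ge e^{-bC-K\sqrt b}.$$

At any time $n$, average this over $a$ and $a'$, drawn from the laws of $Z_n$ under $H_0$ and $H_1$ respectively. ∎

With a noiseless bit, a known answer can be stored forever, and the preceding lower bound says nothing. Nevertheless, when $D<\infty$, the error remains only singly exponential.

THEOREM 2. *If $D<\infty$ and $\gamma<\infty$, then*

$$\lim_{b\to\infty}-b^{-1}\log P^*\bigl((V^{\otimes b})^+\bigr)=D .\tag{16}$$

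PROOF. *Achievability.* Choose $u,v$ with $\mathrm{KL}(V_v\|V_u)=D$. Then $c_{uv}(s)/(1-s)\to D$ as $s\to1$. For fixed $s$, Lemma 6 gives a ladder with $L=O(b)$ and

$$\alpha L\ge b\,c_{uv}(s)/(1-s)-O(\log b).$$

The noiseless bit holds the decision, and the ladder serves as an alarm in the manner of Page [11]. The ladder is run with the signs $\zeta_n$ while the bit says $H_0$, and with the signs $-\zeta_n$ while it says $H_1$. Let $h=\beta^{-1}\log(4/\eta)$. Whenever $I_n\ge L-h$, the bit is reversed and $a_0$ is written. Time is thus divided into independent phases, in which the decision is alternately right and wrong.

In a right phase the drift is downward. By (11) and (12), the probability that the unstopped ladder is read at $L-h$ or above, at any one time, is at most

$$p=(2+\eta^{-1})e^{-\alpha(L-h)}.$$

The mean length of the phase is therefore at least $\sum_{n\ge0}(1-np)_+\ge1/(2p)$.

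In a wrong phase the drift is upward. By the second half of (12), from any reading the phase ends within $\lceil\beta L/(2\eta)\rceil$ further steps with probability at least $\frac12$. Its mean length is $O(b)$.

By the renewal theorem, $P(e)=O(be^{-\alpha L})$. Now let $b\to\infty$ and then $s\to1$.

*Converse.* All rows of $V$ have the same support, so its entries may be assumed to be at least some $v_*>0$. Suppose that, for some $\delta>0$ and arbitrarily large $b$, an irreducible algorithm has $P(e)\le e^{-b(D+4\delta)}$. Let $m_j^t$ be the stationary probability under $H_t$ that the bit equals $j$.

Apply Lemma 3 with $Q$ the law of the noisy cells under one word, and average over the words having the same bit. It follows that there is a $c>0$ such that, for large $b$, for every word $a$ with bit $j$, and for every set $B$,

$$W_a(B)\ge e^{-cb}\quad\text{implies}\quad\nu^t(B)\ge m_j^t\,e^{-b(D+\delta)},\qquad t=0,1.\tag{17}$$

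Name the values of the bit so that $m_0^0\ge\frac12$. Since $\nu^0(S_1)\le P(e)/\pi_0$, (17) shows that $W_a(S_1)<\frac12$ for every word with bit $0$. Hence $\nu^1(S_0)\ge\frac12m_0^1$, and so $m^1_0\le e^{-b(D+3\delta)}$ for large $b$. In particular $m_1^1\ge\frac12$, and the same reasoning applies to the other value of the bit. Thus

$$m_0^0,\ m_1^1\ge\tfrac12,\qquad m_0^1,\ m_1^0\le e^{-b(D+3\delta)} .\tag{18}$$

It will next be shown that

$$W_a(\mathscr Y_\tau)<e^{-cb}\qquad\text{for all } a\text{ and all }|\tau|\le\delta b .\tag{19}$$

Suppose that this fails for a word with bit $0$, and let $B$ be the part of $\mathscr Y_\tau$ with bit $0$. By (17), $\nu^0(B)\ge\frac12e^{-b(D+\delta)}$. By (18), however,

$$\nu^0(B)\le\gamma e^\tau\nu^1(B)\le\gamma e^\tau m_0^1\le\gamma e^{-b(D+2\delta)} .$$

These are incompatible for large $b$. Words with bit $1$ are treated by exchanging the hypotheses. This proves (19).

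Starting at $\tau=0$, Lemma 2 and (19) may be applied $\lfloor\delta b/(2r)\rfloor$ times in succession. The result is

$$\theta(0)\le(Ke^{-cb})^{\lfloor\delta b/(2r)\rfloor},$$

which is exponentially small in $b^2$.

On the other hand, $\mathscr Y_0$ contains a reading $y$, by (4). If its bit is $j$, then $\nu^j(y)\ge\frac12v_*^b$ by (18). Hence $\theta(0)\ge v_*^b/(2\gamma)$, a contradiction. ∎

**5. The case of infinite $D$.**

DEFINITION. For a finite memory $W$, let $\operatorname{tri}(W)$ be the largest $n$ for which there are words $a_1,\dots,a_n$ and readings $y_1,\dots,y_n$ with

$$w_{a_i}(y_i)>0,\qquad w_{a_i}(y_j)=0\quad\text{for } j>i .\tag{20}$$

Lexicographic ordering shows that $\operatorname{tri}$ is supermultiplicative under tensor products. Hence the limit

$$\Sigma=\lim_{b\to\infty}b^{-1}\log\operatorname{tri}(V^{\otimes b})$$

exists. If $D=\infty$, then $\operatorname{tri}(V)\ge2$, and so $\Sigma\ge\log2$. Limits of this kind are known in zero-error information theory as Sperner capacities; see [4].

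THEOREM 3. *Let $\gamma<\infty$. Let $W$ be any finite memory, and $w_*$ its smallest positive entry. Then*

$$P^*(W)\ge\pi_*\exp\{-K\operatorname{tri}(W)\log(2|\mathscr A|/w_*)\},\qquad P^*(W^+)\le\gamma^{-\operatorname{tri}(W)/2},\tag{21}$$

*where $K$ depends only on $\gamma$. Consequently*

$$\lim_{b\to\infty}b^{-1}\log\log(1/P^*)=\Sigma\tag{22}$$

*holds for $(V^{\otimes b})^+$ if $D=\infty$, and for $V^{\otimes b}$ if $C=\infty$.*

PROOF. *The lower bound.* Consider an irreducible algorithm, and let $\Lambda=\max_y\lambda(y)\ge0$. Since $\nu^1\ge e^{-\Lambda}\nu^0$, one has $P(e)\ge\pi_*e^{-\Lambda}$. Put

$$h=r+g+\log(2\gamma^2|\mathscr A|/w_*),\qquad H=2h+2r+1 .$$

For $i=0,\dots,\lfloor\Lambda/H\rfloor$, apply (4) and (6) at the level $\tau=iH$. They yield $y_i\in\mathscr Y_\tau$ and $a_i\in\mathscr A_\tau$ with

$$\mu^0(a_i)\,w_{a_i}(y_i)\ge\frac{\nu^0(y_i)}{2\gamma^2|\mathscr A|}>0 .$$

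Because $|\lambda(a_i)-\lambda(y_i)|\le r+g$, the same inequality holds under $H_1$, with an extra factor $e^{-r-g}$ on the right.

Suppose that $i\ne j$ and $w_{a_i}(y_j)>0$. Then $\nu^t(y_j)\ge w_*\mu^t(a_i)$, and therefore

$$x_t:=\log\bigl(\mu^t(a_j)/\mu^t(a_i)\bigr)\ge-h,\qquad t=0,1 .$$

Also $|x_0-x_1|=|\lambda(a_j)-\lambda(a_i)|\ge H-2r>2h$. It follows that $x_0+x_1>0$. In other words, the product $\mu^0\mu^1$ is strictly larger at $a_j$ than at $a_i$.

When the pairs $(a_i,y_i)$ are listed in decreasing order of this product, they therefore satisfy (20). Hence $\Lambda<H\operatorname{tri}(W)$, which is the required bound.

*The upper bound.* The algorithm waits for a run of favorable observations, as in [5]. Take a system (20) with $n=\operatorname{tri}(W)$. Take sets $\mathscr H$ and $\mathscr T$ of positive probability for which

$$\gamma'=\frac{\mathscr P_0(\mathscr H)\,\mathscr P_1(\mathscr T)}{\mathscr P_1(\mathscr H)\,\mathscr P_0(\mathscr T)}$$

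is close to $\gamma$.

The noiseless bit holds the decision. While it says $H_0$, the automaton *advances* with probability $\delta$ if the reading is one of the $y_i$ and the observation lies in $\mathscr T$. To advance is to write $a_{i+1}$ if $i<n$, and to reverse the bit and write $a_1$ if $i=n$. If the automaton does not advance, it writes $a_1$. While the bit says $H_1$, the same rule is used with $\mathscr H$ and $\omega\delta$ in place of $\mathscr T$ and $\delta$, where $\omega>0$ is a constant.

By (20), noise cannot raise the index. A reversal therefore needs at least $n$ consecutive advances, and exactly $n$ suffice only when $y_1,\dots,y_n$ are read in order. Thus, under $H_t$, an excursion from $a_1$ with the bit at $H_0$ has mean length $1+O(\delta)$, and it ends in a reversal with probability

$$(\delta\mathscr P_t(\mathscr T))^n\prod_iw_{a_i}(y_i)+O(\delta^{n+1}).$$

The corresponding statement holds for the other value of the bit. As $\delta\to0$, the long-run odds of deciding $H_0$ under $H_t$ therefore tend to $(\omega\mathscr P_t(\mathscr H)/\mathscr P_t(\mathscr T))^n$. Choose $\omega$ so that these odds are $\gamma'^{\,n/2}$ under $H_0$ and $\gamma'^{-n/2}$ under $H_1$. Both error probabilities then tend to $(1+\gamma'^{\,n/2})^{-1}$, and (21) follows.

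For memories of $b$ cells, $\log(2|\mathscr A|/w_*)=O(b)$. Moreover $\operatorname{tri}(W^+)\le2\operatorname{tri}(W)$. This gives (22) for $(V^{\otimes b})^+$. If $C=\infty$, one of the cells can itself serve as the noiseless bit. ∎

**6. Real-valued memories.** Let $W_{k,R}$ be the memory whose words are the points $a\in\mathbb R^k$ with $|a|\le R$. The reading is $a$ plus a standard normal vector.

THEOREM 4. *Let $\gamma<\infty$, and let $k$ be fixed. As $R\to\infty$,*

$$\log\frac1{P^*(W_{k,R})}\asymp\begin{cases}R,&k=1,\\ R^2/\log^2R,&k=2,\\ R^2,&k\ge3.\end{cases}\tag{23}$$

*The implied constants depend on $k$ and on the testing problem.*

The proof reduces the problem to one of geometry. Call a sequence $z_1,\dots,z_n$ *separated* if

$$|z_i-z_j|^2\ge|i-j|\qquad\text{for all } i,j.$$

Let $N_k(R)$ be the greatest length of a separated sequence in the ball of radius $R$ in $\mathbb R^k$. The planar case of the next lemma is a quantitative relative of the results of Besicovitch and Schoenberg [2] on plane arcs.

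LEMMA 7. *$N_k(R)$ has the order shown on the right of* (23).

PROOF. On the line, the points of a separated sequence are at least $1$ apart, and consecutive integers form a separated sequence. This settles $k=1$. In any dimension, comparison of the first and last points gives $N_k(R)\le4R^2+1$.

For the lower bounds, let $k=2$ or $3$, and use the usual Cantor construction. Suppose that a cube of side $\ell_j$ contains a separated sequence of length $2^{kj}$, starting from $\ell_0=0$. Place $2^k$ copies in the corners of a cube of side

$$\ell_{j+1}=2\ell_j+2^{k(j+1)/2},$$

and concatenate them. Points in different copies are at least $2^{k(j+1)/2}$ apart, so the new sequence is separated. For $k=2$ one finds $\ell_j=j2^j$, and for $k=3$ one finds $\ell_j\le4\cdot2^{3j/2}$. These give the lower bounds for all $k\ge2$.

It remains to prove the upper bound in the plane. Let $4^jA_j$ be the infimum, over separated sequences of length $4^j$, of the area of their $2^j$-neighborhood. Thus $A_0=\pi$. It will be shown that

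$$\sum_{j<J}A_j^{1/2}\le1008\,A_J,\qquad J\ge1 .\tag{24}$$

Take a separated sequence of length $n=4^J$, and let $\delta(x)$ be the distance from $x\in\mathbb R^2$ to it. For an index $t$, put

$$U_t(x)=\min_i\bigl(|i-t|+4|x-z_i|^2\bigr).$$

Suppose that $i$ attains the minimum and that $z_l$ is nearest to $x$. Then

$$4|x-z_i|^2\le|i-l|+4\delta(x)^2\le|z_i-z_l|^2+4\delta(x)^2\le2|x-z_i|^2+6\delta(x)^2 .$$

Hence $|\nabla U_t|=8|x-z_i|\le14\,\delta$ almost everywhere.

Fix $\rho=2^j$ with $j<J$, and divide the sequence into $n/\rho^2$ blocks of $\rho^2$ consecutive terms. To the block with first index $t$, assign the function $\varphi_t=(6\rho^2-U_t)_+$. On the $\rho$-neighborhood of the block, $\varphi_t\ge\rho^2$. Therefore

$$\|\varphi_t\|_2\ge\rho^3A_j^{1/2}.$$

If $\varphi_t(x)>0$, there is an $i$ with $|i-t|<6\rho^2$ and $|x-z_i|^2<\frac32\rho^2$. In particular $\delta(x)<2\rho$. Any two points of the sequence so close to $x$ have indices differing by less than $6\rho^2$. So the values of $t$ with $\varphi_t(x)>0$ differ by less than $18\rho^2$, and there are at most $18$ of them.

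The planar Sobolev inequality $\|\varphi\|_2\le\|\nabla\varphi\|_1$ holds for Lipschitz functions of compact support. Summing it over the blocks gives

$$n\rho A_j^{1/2}\le18\cdot14\int_{\{\delta<2\rho\}}\delta(x)\,dx .$$

Divide by $\rho$ and sum over $j<J$. Since

$$\sum_{j<J}2^{-j}\delta\,1\{\delta<2^{j+1}\}\le4\cdot1\{\delta<2^J\},$$

the sum on the right is at most $1008$ times the area of $\{\delta<2^J\}$. Taking the infimum over sequences proves (24).

By induction, (24) gives $A_j^{1/2}\ge(j+1)/4032$. Finally, let $R\ge1$ and $4^J\le N_2(R)<4^{J+1}$. Then $2^J\le3R$, so the $2^J$-neighborhood of the disc of radius $R$ has area at most $16\pi R^2$. Thus $4^J(J+1)^2\le KR^2$, which is the required bound. ∎

PROOF OF THEOREM 4. By Lemma 7, it suffices to show that, for large $R$,

$$K^{-1}N_k(R/K)-K\le\log(1/P^*)\le K\,N_k(KR).\tag{25}$$

For the first inequality, take $\alpha=\beta=\varepsilon/4$. Then $s=\frac12$ and $\rho_{ij}=\exp(-|a_i-a_j|^2/8)$. A separated sequence, multiplied by a sufficiently large constant, satisfies (10), because the sum is dominated by a geometric series. Lemma 5 now applies.

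For the second inequality, consider any algorithm, and put $\Lambda=\log(\pi_*/(2P(e)))$. It may be assumed that $P(e)\le\pi_*/4$. The ball $B$ of radius $R+2\sqrt k$ has probability at least $\frac34$ under each $\nu^t$. Hence

$$\nu^0(S_0\cap B)\ge\tfrac12,\qquad\nu^1(S_0\cap B)\le P(e)/\pi_*,$$

and so $\lambda\ge\Lambda$ at some point of $B$. Similarly, $\lambda\le0$ at some point of $S_1\cap B$.

The gradient of $\lambda(y)$ is the difference of the two posterior means of the word, and so has length at most $2R$. Every $\tau\in[0,\Lambda]$ is therefore attained at a point of $B$, and $\mathscr Y_\tau$ contains the ball of radius $\min(1,g/(2R))$ about that point. It follows that $\theta(\tau)\ge e^{-KR^2}$.

For a sufficiently large constant $K'\ge1$, the readings with $|y|>K'R$ then have $\nu^0$-probability at most $\theta(\tau)/(4\gamma^2)$. By (6), there is a $y\in\mathscr Y_\tau$ with $|y|\le K'R$ and

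$$\int_{\mathscr A_\tau}w_a(y)\,\mu^0(da)\ge\frac{\nu^0(y)}{4\gamma^2}.$$

Let $Q$ be the probability law on $\mathscr A_\tau$ proportional to $w_a(y)\mu^0(da)$, and let $\bar a$ be its mean. With $h=r+g+\log4\gamma^2$,

$$w_a(y)\,\mu^t(da)\ge e^{-h}\nu^t(y)\,Q(da),\qquad t=0,1 .$$

Put $\Phi_t(y)=\log\nu^t(y)+|y|^2/2$. Multiply the last inequality by $w_a(y')/w_a(y)$, integrate, and apply Jensen's inequality. The result is that, for every $y'$,

$$\Phi_t(y')\ge\Phi_t(y)+\langle\bar a,\,y'-y\rangle-h,\qquad t=0,1 .\tag{26}$$

Note that the same vector $\bar a$ serves for both hypotheses.

Let $H=2h+2g+1$, and let $(y_i,\bar a_i)$ be the pair obtained at the level $\tau=iH$, for $0\le i\le\Lambda/H$. Apply (26) at $y_i$ with $t=0$ and $y'=y_j$. Apply it also at $y_j$ with $t=1$ and $y'=y_i$. Since $\lambda=\Phi_0-\Phi_1$, addition gives

$$\lambda(y_i)-\lambda(y_j)\le\langle\bar a_i-\bar a_j,\ y_i-y_j\rangle+2h .$$

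Following Minty [10], set $z_i=\frac12(\bar a_i+y_i)$. The inner product is at most $|z_i-z_j|^2$. For $i>j$, therefore,

$$|z_i-z_j|^2\ge(i-j)H-2g-2h\ge i-j .$$

The $z_i$ form a separated sequence in the ball of radius $K'R$. Thus $\Lambda\le H\,N_k(K'R)$, which proves (25). ∎

**7. Several hypotheses.** Let there now be a fixed number $M\ge2$ of distinct laws $\mathscr P_1,\dots,\mathscr P_M$, with positive priors. No condition is placed on their likelihood ratios.

The channel $V$ is *pairwise reversible* [12] if every $c_{uv}(s)$ is maximal at $s=\frac12$. The binary symmetric and erasure channels are examples. Let $\Delta(a,a')=\sum_ic_{a_ia_i'}(\frac12)$ be the Bhattacharyya distance between two words. Let $C_M$ be the supremum, over all $\ell$ and all codes of $M$ words of length $\ell$, of $\ell^{-1}$ times the least distance between two codewords. For pairwise reversible channels, this is the exponent for storing one of $M$ known messages [12].

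THEOREM 5. *If $V$ is pairwise reversible and $C<\infty$, then for $M$ hypotheses*

$$\lim_{b\to\infty}-b^{-1}\log P^*(V^{\otimes b})=C_M .\tag{27}$$

PROOF. *Converse.* Since $c_{uv}'(\frac12)=0$, the law proportional to $(V_uV_v)^{1/2}$ has divergence $c_{uv}(\frac12)$ from each of the two rows. Draw one word from the law of $Z_n$ under each hypothesis. Two of these words are at distance at most $bC_M$. By Lemma 3, as in Theorem 1, their conditional error probabilities add up to at least $e^{-bC_M-K\sqrt b}$. Average over the draw.

*The words.* Fix a code of length $\ell$ with least distance $\Delta>0$. Use $n$ groups of $M\ell$ cells. A group is *neutral* if it holds all $M$ codewords in order, and is *of type* $t$ if it holds $M$ copies of the $t$-th codeword. Groups of different types are at distance at least $M\Delta$. A typed group is at distance at least $(M-1)\Delta\ge M\Delta/2$ from a neutral one.

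Choose an integer $q$ so large that $\kappa=M\Delta/(2q)$ satisfies $\frac34e^{-2\kappa}+\frac14e^{2\kappa}<1$. Consider a star with $M$ arms of $L=qn$ edges each, and write $|x-x'|$ for the distance between two of its vertices. The vertex at depth $i$ on arm $t$ is stored by giving the first $\lfloor i/q\rfloor$ groups type $t$ and leaving the rest neutral. The words of $x$ and $x'$ are then at distance at least $\kappa|x-x'|-M\Delta$. After labels of $O(\log b)$ cells are added, as in Lemma 6,

$$\sum_{x'\ne x}e^{\kappa|x-x'|}\sum_y(w_x(y)\,w_{x'}(y))^{1/2}\le1/b .$$

*The reading rule.* For $w_x(y)>0$, put

$$e_x=\max_{x'}\Bigl[\kappa|x-x'|+\tfrac12\log\frac{w_{x'}(y)}{w_x(y)}\Bigr].$$

Then $e_x+e_{x'}\ge2\kappa|x-x'|$, so the balls with centers $x$ and radii $\lceil e_x/(2\kappa)\rceil$ meet in pairs. Subtrees of a tree which meet in pairs have a common vertex; call it $\hat x(y)$. As in Lemma 4,

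$$\sum_yw_x(y)\,e^{2\kappa|\hat x(y)-x|}\le1+O(1/b).\tag{28}$$

*The moves.* Some finite partition of the sample space distinguishes the $M$ laws. Hence, for a fixed $N$, a test based on $N$ quantized observations is correct with probability at least $\frac34$ under every hypothesis. The incomplete block $\sigma$ of quantized observations has boundedly many possible values. It is kept in $O(\log b)$ further cells, from which it is misread with probability at most $1/b$.

When a block is completed, the test casts a vote and the block is emptied. The vertex $\hat x$ then moves one edge toward the tip of the chosen arm, unless it is already there. At other times $\hat x$ is rewritten unchanged. The decision is the arm on which $\hat x$ lies, and is arbitrary at the center.

*The error.* Fix the true hypothesis, and let $G(x)=e^{2\kappa|x-x^*|}$, where $x^*$ is the tip of its arm. Let $\xi$ be $e^{-2\kappa}$, $e^{2\kappa}$ or $1$, according as a step casts a right vote, a wrong vote, or none. The next vertex $x'$ satisfies $G(x')\le\xi G(\hat x)+1$.

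For the vote of a fresh block, read without error, $E\xi=\chi^N$ for some $\chi<1$. If $\sigma$ lacks $j$ observations, let $h(\sigma)$ be $\chi^{-j}$ times the mean of $\xi$ for the vote obtained on completing $\sigma$. Then $h$ lies between positive constants, and equals $1$ at the empty block. If $\sigma$ is read correctly, the next block $\sigma'$ satisfies $E[\xi h(\sigma')]=\chi h(\sigma)$.

The noise in the two parts of the memory is independent. Hence, by (28),

$$E[G(x')h(\sigma')\mid x,\sigma]\le(\chi+O(1/b))\,G(x)h(\sigma)+O(1).$$

The long-run mean of $G(\hat x)$ is therefore bounded as $b\to\infty$. An error requires $|\hat x-x^*|\ge L$, so $P(e)=O(e^{-2\kappa L})=O(e^{-M\Delta n})$. Since $n$ may be taken to be $(b-O(\log b))/(M\ell)$, the exponent $\Delta/\ell$ is achieved. ∎

**8. Examples.** In each example $\gamma<\infty$.

EXAMPLE 1. Let each binary cell be inverted with probability $p\in(0,\frac12)$. Then

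$$C=-\tfrac12\log\bigl(4p(1-p)\bigr),\qquad D=(1-2p)\log\frac{1-p}p .$$

For $p=.1$ these are $.511$ and $1.758$. Protecting a single bit is then worth more, for large $b$, than tripling the number of cells.

For $M$ hypotheses, $C_M=C\lfloor M^2/4\rfloor/\binom M2$. Indeed, one position of a code separates at most $\lfloor M^2/4\rfloor$ pairs of codewords, and equal use of all balanced columns attains the resulting bound. Thus $C_M\to C/2$. A binary test which relied on reading each of a growing number of states correctly could therefore guarantee only half the exponent of Theorem 1. The ladder tolerates the confusion of nearby rungs in order to separate distant ones.

EXAMPLE 2. Let each binary cell be erased with probability $p\in(0,1)$. By Theorem 1, $P^*=p^{b+o(b)}$. Here $\operatorname{tri}(V^{\otimes b})=2^b$, so one noiseless bit gives $P^*\le\gamma^{-2^{b-1}}$. This matches $b$ noiseless cells, however close $p$ is to $1$. The time needed to approach the long-run error is very large.

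EXAMPLE 3. Let a ternary cell containing $u$ be read as $u$ or as $u+1\pmod3$, with equal probabilities. Then $P^*=2^{-b+o(b)}$.

The matrix $I-\Pi$, where $\Pi$ is the cyclic shift, has the same zeros as $V$ and has rank $2$. A system (20) gives a nonsingular submatrix of its tensor power, so $\operatorname{tri}(V^{\otimes b})=2^b$. This is the rank argument of [4]. With one noiseless bit, therefore, $P^*=\exp(-2^{b+o(b)})$. On the scale of (22), each cell is worth a full bit, although its Shannon capacity is only $\log_2\frac32$ bits and its zero-error capacity is zero.

**9. Conclusions.** With noiseless storage, the best error is governed by the number of states and by the extreme likelihood ratios of the data. With noisy cells and a fixed problem having $1<\gamma<\infty$, the leading rate is governed by the memory alone. Theorems 1, 2 and 3 give this rate for every finite channel whose rows are not all equal, with and without one noiseless bit. When $C<\infty$ and no bit is protected, learning the answer has the same exponent as remembering it.

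The lower bounds of Theorems 2, 3 and 4 have a common source. An algorithm which reaches high confidence must also store every intermediate degree of confidence, and by Lemma 1 it must sometimes read each of them back. What the memory must supply is a long ordered family of words whose separation grows with their distance in the order. This is why dimension matters in Theorem 4, even though the statistic to be stored is a single number.

Three questions are not settled here. The first is the exact exponent when $D<\infty$ and the noiseless part of the memory has three or more states. The second is the value of the constants in (23). The third is what can be achieved when the computation of $f$ is itself subject to noise.
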